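\documentclass[10pt,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\gmin}{g_{\min}(a^*)}
\newcommand{\NE}{\mathrm{NE}}
\newcommand{\SNE}{\mathrm{SNE}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\sPoA}{\mathrm{sPoA}}
\newcommand{\cN}{\mathcal{N}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{A Short Proof of the Minimal Communication Theorem for Single-Select Resource Allocation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Resource allocation games describe how a team divides tasks when its members cannot all hear one another.
Collins, Hill, and Brown studied single-select set covering games with marginal contribution utilities, assuming that the agents can cover distinct resources and that no agent has two resources of equal value.
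They showed that each strict Nash equilibrium of the full information game has a necessary and sufficient set of communication links.
With exactly those links the equilibrium is unique, so the Price of Anarchy does not degrade, and one such network can be computed efficiently.
We give a shorter, self-contained proof of this result with the same assumptions and the same running time bound.
All of the claims about the network follow from one calculation of a best response.
For the computation, we replace the original two-stage equilibrium search by a classical one-loop auction with price ties broken by resource value, and we bound its length with one summed inequality.
\end{abstract}

\section{Introduction}

A team of autonomous vehicles responding to a disaster must divide its tasks over a network in which many links may be unavailable.
Two vehicles that cannot hear each other may take the same task and leave another undone.
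A planner therefore needs to know which links the team's performance depends on.
In a \textit{resource allocation game}, this becomes a question about how the \textit{Nash Equilibria} (NE) vary with the network, with performance measured by the \textit{Price of Anarchy} (PoA) \cite{koutsoupias}.

One line of work lets the agents choose in sequence and bounds their performance using the graph of who observes whom \cite{gharesifard,grimsman2018}.
A second studies equilibria, bounding the PoA when some agents are blind \cite{grimsman2020} or when the network is arbitrary \cite{grimsman2022}.
Linear programs for the PoA of a given network appear in \cite{singh2025,singh2026}.

Collins, Hill, and Brown \cite{collins} recently turned to the choice of the network itself, in games where each agent covers one resource.
Their main result has a structural part and a computational part.
The structural part \cite[Theorem~3.3]{collins} identifies the links needed to sustain a given \textit{Strict Nash Equilibrium} (SNE) of the full information game, and shows that no other equilibrium survives when only those links are kept.
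Its proof treats existence, uniqueness, necessity, and sufficiency by four separate arguments.
The computational part \cite[Sections~IV and V]{collins} first finds an NE and then converts it to an SNE by repeated searches for sequences of weak best responses.
We know of no other proof of their result.

Our proof draws on two older ideas.
The first is that acyclic dependence forces a unique fixed point \cite{robert}.
Equilibria of games on acyclic graphs are built along a topological order in \cite{southwell,simon}, and the particular order we use, by equilibrium resource value, is the one in \cite{collins}.
The second is the ascending auction for matching, due to Bertsekas \cite{bertsekas} and to Demange, Gale, and Sotomayor \cite{demange}.
We use the unit-increment version for which Naparstek and Leshem \cite{naparstek} prove a quadratic bound using augmenting paths.
We obtain such a bound by summing price inequalities against a fixed matching, which is also a standard technique; see \cite[Section~2.2]{nisan}.
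Matching is relevant because the SNE considered here are the \textit{trade-in-free} matchings of Abraham et al.\ \cite{abraham} that assign every agent.
Their algorithm finds a maximum matching first and removes trade-ins afterward.

The result we prove belongs to \cite{collins}, and our contribution is the shorter route to it.
Under the two assumptions of that paper (A1 and A2 below), we proceed as follows:
\begin{enumerate}
    \item First, we derive all four statements of the structural theorem (Theorem~\ref{thm:main}) from one lemma about a single agent (Lemma~\ref{lem:br}).
    \item Second, we show that breaking price ties by resource value makes the auction end at an SNE, with no repair stage. This proves that an SNE exists and recovers the running time bound of \cite{collins} (Theorem~\ref{thm:auction}).
    \item Finally, we work through an example and compare the two proofs.
\end{enumerate}
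The proofs rely on no outside results.

\section{Model}
\label{sec:model}

We use the model of \cite{collins}.
There are agents $N=\{1,\dots,n\}$ and a finite set $R$ of resources, where resource $r$ has value $v_r>0$.
Agent $i$ covers one resource $a_i$ from a nonempty \textit{action set} $A_i\subseteq R$.
We write $A=A_1\times\dots\times A_n$ for the set of action profiles and put $|A_*|=\max_i|A_i|$.
A profile $a$ covers the set $R(a)=\{a_1,\dots,a_n\}$ and has \textit{welfare} $W(a)=\sum_{r\in R(a)}v_r$.
It is \textit{informed} if $a_1,\dots,a_n$ are distinct.

A \textit{communication network} $\cN=(\cN_1,\dots,\cN_n)$ lists the set $\cN_i\subseteq N\setminus\{i\}$ of other agents that each agent $i$ hears.
We omit links from an agent to itself, since they have no effect on utility.
An agent earns its marginal contribution to the welfare of the agents it hears, which is
\begin{equation}\label{eq:utility}
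    U_i(r,a_{-i})=
    \begin{cases}
        0 & \text{if } a_j=r \text{ for some } j\in\cN_i,\\
        v_r & \text{otherwise.}
    \end{cases}
\end{equation}
In a \textit{full information} game $\bar g$, every agent hears all of the others.
The set $G(\bar g)$ consists of the games obtained from $\bar g$ by substituting any network.

A \textit{best response} of agent $i$ to $a$ is a maximizer of $U_i(\cdot,a_{-i})$ over $A_i$.
For a game $g$, we write $a\in\NE(g)$ if every $a_i$ is a best response to $a$, and $a\in\SNE(g)$ if every $a_i$ is the unique best response to $a$.
When an equilibrium exists, we set
\begin{equation}\label{eq:poa}
    \PoA(g)=\frac{\min_{a\in\NE(g)}W(a)}{\max_{a\in A}W(a)}.
\end{equation}
The ratio $\sPoA(g)$ is defined in the same way with $\SNE(g)$ in place of $\NE(g)$.

\section{Constructing a Minimal Communication Game}
\label{sec:min}

We work under the two assumptions of \cite{collins}:
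\begin{itemize}
    \item \textbf{Assumption A1}: Some profile in $A$ is informed.
    \item \textbf{Assumption A2}: Within each action set $A_i$, no two resources have the same value.
\end{itemize}
Their construction links each agent to the agents that cover resources it would prefer to its own.

\begin{definition}[Minimal Communication Game]
For $a^*\in\SNE(\bar g)$ and $i\in N$, let
\begin{equation}\label{eq:network}
\begin{aligned}
    B_i&=\{r\in A_i: v_r>v_{a^*_i}\},\\
    \cN^*_i&=\{j\in N: a^*_j\in B_i\}.
\end{aligned}
\end{equation}
The game in $G(\bar g)$ with network $\cN^*$ is denoted $\gmin$.
\end{definition}

This is the game returned by \cite[Algorithm~1]{collins}.
To analyze it, we ask what one agent does, in an arbitrary network, when everything it hears agrees with $a^*$.

\begin{lemma}\label{lem:br}
Let the full information game $\bar g$ satisfy A1 and A2, and let $a^*\in\SNE(\bar g)$.
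Take any game in $G(\bar g)$, with network $\cN$, and any agent $i$ and profile $a$ such that $a_j=a^*_j$ for all $j\in\cN_i$.
If $\cN^*_i\subseteq\cN_i$, then $a^*_i$ is the unique best response of $i$ to $a$.
Otherwise, $a^*_i$ is not a best response to $a$.
\end{lemma}

Lemma~\ref{lem:br} is proved in the appendix.
Intuitively, only a resource in $B_i$ can tempt agent $i$, and exactly one link reveals that this resource is taken.
The lemma leaves both the network and the actions of unheard agents free.
Varying the network gives necessity and sufficiency of the links, and varying the unheard actions gives uniqueness.

\begin{theorem}[Collins, Hill, and Brown]\label{thm:main}
Let the full information game $\bar g$ satisfy A1 and A2, and let $a^*\in\SNE(\bar g)$.
Then:
\begin{enumerate}
    \item $\NE(\gmin)=\SNE(\gmin)=\{a^*\}$;
    \item $\sPoA(\gmin)\geq\sPoA(\bar g)$ and $\PoA(\gmin)\geq\PoA(\bar g)$;
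    \item if the network $\cN$ of $g\in G(\bar g)$ has $\cN^*_i\nsubseteq\cN_i$ for some $i$, then $a^*\notin\NE(g)$, and so $a^*\notin\SNE(g)$;
    \item if the network $\cN$ of $g\in G(\bar g)$ has $\cN^*_i\subseteq\cN_i$ for all $i$, then $a^*\in\SNE(g)$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} is proved in the appendix.
The first two statements give the performance guarantee.
The last two fix the meaning of \textit{minimal}, both here and in \cite{collins}: among the networks that sustain the chosen equilibrium $a^*$, the network $\cN^*$ is the least under inclusion.

\section{Finding a Strict Nash Equilibrium}
\label{sec:sne}

It remains to produce the equilibrium $a^*$.
Algorithm~\ref{algo:auction} gives each resource a \textit{price} $p_r$, which counts how often it has been claimed.
An agent that holds no resource is \textit{idle}.
In each pass through the loop, called a \textit{bid}, an idle agent claims its cheapest resource and displaces the current holder, if there is one.
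Prices are internal to the computation and do not enter the utilities.

\begin{algorithm}
\caption{Auction for a Strict Nash Equilibrium}
\label{algo:auction}
\KwData{A full information game $\bar g$ satisfying A1, A2}
\KwResult{A profile in $\SNE(\bar g)$}
Make every agent idle and set every price to $0$\;
\While{some agent $i$ is idle}{
    $r\gets$ the most valuable of the cheapest resources in $A_i$\;
    Make the holder of $r$ idle, if there is one\;
    Give $r$ to $i$, setting $a_i\gets r$ and $p_r\gets p_r+1$\;
}
\Return $a$\;
\end{algorithm}

The bidding rule is that of \cite[Table~2]{naparstek}, with ties broken by value.
This choice of ties is what makes the final matching an equilibrium.
A resource that is uncovered at the end had price zero throughout, so every agent with access to it passed it over for something more valuable.

\begin{theorem}\label{thm:auction}
Let the full information game $\bar g$ satisfy A1 and A2.
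However the idle agents are selected, Algorithm~\ref{algo:auction} stops after at most $n^2$ bids and returns some $a^*\in\SNE(\bar g)$.
In particular, $\SNE(\bar g)$ is nonempty.
The profile $a^*$ and the game $\gmin$ can be computed in total time $\mathcal{O}(n^2|A_*|)$.
\end{theorem}

Theorem~\ref{thm:auction} is proved in the appendix.
As in \cite{collins}, comparing two values counts as one step.
Theorems~\ref{thm:main} and \ref{thm:auction} together give the main result of that paper: under A1 and A2, a minimal communication game whose PoA and sPoA are at least those of $\bar g$ can be computed in time $\mathcal{O}(n^2|A_*|)$.

\section{Example and Comparison}
\label{sec:ex}

Take resources $w,x,y,z$ with values $4,3,2,1$, and three agents with $A_1=\{w,y,z\}$ and $A_2=A_3=\{w,x\}$.
Suppose that agent $1$ bids first and claims $w$, after which agent $2$ claims $x$.
Agent $3$ now finds both of its resources at price $1$, so it claims $w$ and displaces agent $1$.
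Agent $1$ finds $y$ and $z$ at price $0$ and claims $y$.
The output is $a^*=(y,x,w)$.
Breaking the last tie the other way would give $(z,x,w)$, which is informed but is not an equilibrium.

The minimal network has $\cN^*_1=\cN^*_2=\{3\}$ and $\cN^*_3=\emptyset$, so it keeps two of the six links.
Agent $3$ hears no one and must choose $w$, which forces the other two choices.
If either link is removed, its receiver moves to $w$.

\begin{table}[t]
\caption{The two proofs. The middle column uses the numbering of the original paper.}
\label{tab:compare}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.21\columnwidth}|p{0.38\columnwidth}|p{0.25\columnwidth}}
\hline
Claim & Proof in \cite{collins} & Proof here\\
\hline
$a^*$ is an NE of $\gmin$; its links are necessary and sufficient
& Theorem 3.2, then a three-case check, a deviation argument, and a four-case comparison of two games
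& The lemma at $a=a^*$\\
\hline
Uniqueness
& Strong induction on a sorted list of agents
& The lemma at one deviating agent\\
\hline
An SNE exists and can be found in time $\mathcal{O}(n^2|A_*|)$
& Theorem 3.1; Algorithm 2 with Lemma 4.1 and Proposition 4.2; Algorithm 3 with Theorems 3.2 and 5.1 and a reduction to breadth first search
& One loop, its tie rule, and inequality \eqref{eq:sum}\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab:compare} sets the two proofs side by side.
The structural part keeps two observations from \cite{collins}, namely that an SNE is informed and that links run from higher values to lower ones, and it merges the four utility calculations into one.
The computational part is a different argument and accounts for most of the savings.
It needs no intermediate equilibrium, no classification of the agents, and no path search.
Some auxiliary results of \cite{collins} have independent interest, such as the existence of weak best response sequences leading from an NE to an SNE.
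We neither use nor reprove those.

\section{Conclusion}

We gave a short proof of the minimal communication theorem of \cite{collins}, together with its running time bound, under the original Assumptions A1 and A2.
The properties of the network reduce to the best response of one agent, and the required equilibrium is the output of a classical auction with ties broken by value.
Both arguments use the fact that each agent covers a single resource.
It would be interesting to know what replaces them when an action may cover several.

\appendices
\section{Proofs}

\subsection*{Proof of Lemma~\ref{lem:br}}
\begin{IEEEproof}
If two agents shared a resource in $a^*$, both would earn $0$ in $\bar g$.
Utilities are nonnegative, so by strictness neither could have a second action, contradicting A1.
Thus $a^*$ is informed.
Also, an uncovered resource in $B_i$ would be a profitable deviation from $a^*$ in $\bar g$, so $B_i=\{a^*_j:j\in\cN^*_i\}$.

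Now consider the options of agent $i$ against $a$.
Since $a^*$ is informed and the agents in $\cN_i$ follow it, \eqref{eq:utility} says that a resource $a^*_j\in A_i$ pays $0$ if $j\in\cN_i$ and pays its full value otherwise.
In particular, $a^*_i$ pays $v_{a^*_i}>0$, and by A2 every other action outside $B_i$ pays less.
If $\cN^*_i\subseteq\cN_i$, then every action in $B_i$ pays $0$, so $a^*_i$ is the unique best response.
If instead some $j$ lies in $\cN^*_i\setminus\cN_i$, then $a^*_j$ pays $v_{a^*_j}>v_{a^*_i}$.
\end{IEEEproof}

\subsection*{Proof of Theorem~\ref{thm:main}}
\begin{IEEEproof}
Statements 3 and 4 are Lemma~\ref{lem:br} with $a=a^*$.
In particular, $a^*\in\SNE(\gmin)$.

Let $a\neq a^*$.
Among the agents with $a_i\neq a^*_i$, choose $i$ to maximize $v_{a^*_i}$.
Every $j\in\cN^*_i$ has $v_{a^*_j}>v_{a^*_i}$, and hence $a_j=a^*_j$.
By Lemma~\ref{lem:br}, the only best response of $i$ to $a$ in $\gmin$ is $a^*_i$, so $a\notin\NE(\gmin)$.
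This proves statement 1.

Both ratios for $\gmin$ therefore equal $W(a^*)/\max_{a\in A}W(a)$.
Since $a^*\in\SNE(\bar g)\subseteq\NE(\bar g)$, both ratios for $\bar g$ are at most this number, which is statement 2.
\end{IEEEproof}

\subsection*{Proof of Theorem~\ref{thm:auction}}
\begin{IEEEproof}
At any point between bids, let $H$ be the set of agents that hold a resource.
The resources $a_j$ with $j\in H$ are distinct.
They are exactly the resources of positive price, because a resource that has been claimed always has a holder.
Moreover,
\begin{equation}\label{eq:price}
    p_{a_j}\leq p_r+1\qquad\text{for all } j\in H \text{ and } r\in A_j.
\end{equation}
Indeed, this held just after the latest bid of $j$.
Since then no price has fallen, and $p_{a_j}$ has not changed, since a bid on $a_j$ would have displaced $j$.

By A1, fix an informed profile $b\in A$.
If agent $i$ is idle, then the distinctness of the $b_j$ and \eqref{eq:price} give
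\begin{equation}\label{eq:sum}
    p_{b_i}+\sum_{j\in H}p_{b_j}
    \leq\sum_{r\in R}p_r
    =\sum_{j\in H}p_{a_j}
    \leq |H|+\sum_{j\in H}p_{b_j}.
\end{equation}
Hence $p_{b_i}\leq|H|\leq n-1$.
As $b_i\in A_i$, every bid is placed on a resource of price at most $n-1$, so no price ever exceeds $n$.
The number of bids made so far is the total price $\sum_{j\in H}p_{a_j}\leq n^2$.

The algorithm therefore stops, and its output $a^*$ is informed.
In $\bar g$, agent $i$ earns $v_{a^*_i}>0$ and would earn $0$ on any other covered resource.
An uncovered $r\in A_i$ has had price $0$ throughout, so it was among the cheapest resources at the last bid of $i$.
The tie rule and A2 then give $v_r<v_{a^*_i}$.
Thus $a^*\in\SNE(\bar g)$.

For the running time, keep a list of the idle agents, and store a price and a holder for each of the at most $n|A_*|$ resources in $\bigcup_i A_i$.
Each bid scans one action set and takes time $\mathcal{O}(|A_*|)$.
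One further scan of each $A_i$ lists the holders of the resources in $B_i$, which form $\cN^*_i$.
The total is $\mathcal{O}(n^2|A_*|)$.
\end{IEEEproof}

\end{document}
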